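\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cO}{\mathcal O}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\bs}{\beta^\ast}

\title{Regression with highly-correlated designs:\\
planar covariance graphs are easy and degree three is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient methods for sparse regression usually need an eigenvalue condition
on the design. Li, Mark, Raskutti, Willett, Song and Neiman proposed to use
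instead the \emph{covariance graph}, which joins correlated features, together
with alignment between this graph and the coefficients. This paper asks when
the graph alone can replace every eigenvalue condition.

We show that it can for all planar graphs. For any covariance matrix with a
planar graph, singular or not, a polynomial-time estimator given side
information about that matrix has prediction error
$\sigma^2s\,\mathrm{polylog}(p)/n$. Here $s$ may count either nonzero
coefficients or misaligned edges. For sparse coefficients the same holds for
all graphs that exclude a fixed minor. The reason is that such a matrix has a
random square root in which every column has polylogarithmically many nonzero
entries in expectation. In contrast, if the continuous learning with errors
problem is subexponentially hard, no polynomial-time estimator attains this
rate for covariance graphs of maximum degree three, even when the covariance
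matrix is known.
\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{eq:model}
y=X\bs+\epsilon ,
\end{equation}
where the rows of $X\in\R^{n\times p}$ are independent $\cN(0,\Sigma)$ vectors
and $\epsilon\sim\cN(0,\sigma^2I)$ is independent of $X$. The prediction error
of an estimate $\hat\beta$ is
$\|\hat\beta-\bs\|_\Sigma^2=(\hat\beta-\bs)^\top\Sigma(\hat\beta-\bs)$. If
$\bs$ has $s$ nonzero entries, best subset selection has error
$O(\sigma^2s\log p/n)$ for every $\Sigma$. The LASSO matches this under a
restricted eigenvalue condition. Thus, for prediction, strong correlation is a
computational difficulty rather than a statistical one.

Li et al.\ (2020) attack this difficulty through the covariance graph. Their
graph total variation (GTV) estimator penalizes disagreement between the
coefficients of correlated features. Its error bound involves the eigenvalue
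$\lambda_{\min}(\Sigma+\lambda_SL)$ and the bias
$\lambda_S\|L\bs\|_\infty$, where $L$ is the signed graph Laplacian. When
$\Sigma$ is singular and $L\bs\ne0$, the bound does not tend to zero with $n$.
They leave optimal rates in general, and further classes of graphs, open. We
study which covariance graphs permit the optimal rate in polynomial time
\emph{whatever the covariances on their edges}.

\subsection{Motivating example}

Let $Z_1,Z_2,\dots$ be independent standard normal variables, and let the
$j$th feature be $a_jZ_j-a_{j+1}Z_{j+1}$. The covariance graph is a chain. The
first $s$ features sum to $a_1Z_1-a_{s+1}Z_{s+1}$, whose variance can be
arbitrarily small compared with theirs. So even a chain can have arbitrarily
small restricted eigenvalues, with or without standardization. On a chain one
can list all intervals and look for such cancellations. On a lattice the number
of connected sets of size $s$ is exponential in $s$.

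\subsection{Problem formulation and proposed estimator}

As in Li et al.\ (2020), side information provides a positive semidefinite
estimate $\hS$ of $\Sigma$. Its graph $G$ has vertex set $[p]$, $p\ge2$, and an
edge $jk$ whenever $j\neq k$ and $\hS_{jk}\ne0$. A vector $\beta$
\emph{violates} this edge if $\beta_j\ne\mathrm{sign}(\hS_{jk})\beta_k$. With
$\Gamma$ the signed incidence matrix, $\|\Gamma\beta\|_0$ is the number of
violated edges. We measure misalignment by
\[
k(\beta)=\|\Gamma\beta\|_0+
\#\{\text{components of $G$ on which $\beta$ is not identically zero}\}.
\]

Call $H$ a \emph{square root} of $\hS$ if it has full row rank and
$H^\top H=\hS$. We draw $M=\lceil10\log p\rceil$ independent square roots
$H_i$ from a distribution given in Theorem~\ref{th:root}, and solve
\begin{equation}\label{eq:est}
\hat\beta^{(i)}\in\arg\min_\beta\ \frac1n\|y-X\beta\|_2^2+\lambda\|H_i\beta\|_1 .
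\end{equation}
The estimator $\hat\beta$ is the candidate at the center of the smallest
$\|\cdot\|_{\hS}$-ball that contains more than $M/2$ candidates. Any square
root whitens the design. The task is to find one that also makes the unknown
$\bs$ sparse.

\subsection{Contributions}
\begin{itemize}
\item A factorization theorem: positive semidefinite matrices with minor-free
graphs have random square roots that preserve sparsity up to logarithmic
factors. For planar graphs, there are square roots that make aligned vectors
sparse (Theorem~\ref{th:root}).
\item Minimax rates up to logarithms, in polynomial time, for all these
designs. No eigenvalue, scale, degree or signal strength enters the bounds
(Theorem~\ref{th:rate}).
\item A reduction showing that, under a cryptographic assumption, no efficient
estimator achieves this for graphs of maximum degree three
(Theorem~\ref{th:hard}). Graphs of maximum degree two are planar, so three is
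the exact threshold.
\end{itemize}
Section~\ref{sec:prior} reviews earlier work, Section~\ref{sec:main} states and
discusses the results, and Section~\ref{sec:conc} concludes. The Appendix
contains the proofs.

\subsection{Prior work}\label{sec:prior}

Tran, Wei and Donnat (2022) analyze a relative of GTV, again in terms of the
smallest eigenvalue of a regularized covariance. Xu, Fan and Negahban (2020)
obtain optimal rates for gradient-sparse vectors on general graphs under
restricted strong convexity.

The closest work is that of Kelner, Koehler, Meka and Rohatgi (2021), from whom
we take the idea of a whitening preconditioner that preserves sparsity. They
obtain near-optimal rates when the graph of $\Sigma^{-1}$ has small treewidth,
and show that every fixed preconditioner can fail when that treewidth is large,
as for a lattice. When $\Sigma$ itself has at most $d$ nonzero entries per row,
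they give a randomized preconditioning algorithm with running time roughly
$d^s\,\mathrm{poly}(p)$. Theorem~\ref{th:rate} removes the exponential factor
for minor-free graphs. Theorem~\ref{th:hard} shows that bounded degree alone
does not allow a near-optimal rate in polynomial time. Other tractable cases
involve latent variables or a few outlying eigenvalues (Kelner et al., 2024),
or random supports (Jin, Zhang and Zhang, 2014; Chandrasekaran, Meka and
Stavropoulos, 2025).

Computational lower bounds for sparse regression include those of Zhang,
Wainwright and Jordan (2014) for estimators with sparse output, the lattice
reductions of Gupte, Vafa and Vaikuntanathan (2024), and the quadratic gap for
unknown covariance in Kelner et al.\ (2024). These do not restrict the degree
of the covariance graph.

Our upper bound builds on nested dissection (George, 1973; Lipton, Rose and
Tarjan, 1979), which controls the \emph{total} number of nonzero entries in a
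Cholesky factor. We need to control every column, and also the images of dense
aligned vectors. We use the separator arguments of Lipton and Tarjan (1979) and
Alon, Seymour and Thomas (1990), with vertex costs as in Djidjev (2000). Our
lower bound uses the matrix product data structure of Alman and Vassilevska
Williams (2026), built on an identity of Sch\"onhage (1981). It also uses
polynomial approximation to write a matrix as low rank plus sparse, as in Alman
and Williams (2017), and a signed Markov kernel, as in Lou, Bresler and
Pananjady (2024).

\section{Assumptions and Main Results}\label{sec:main}

We write $C$ for absolute constants and $C_h$ for constants depending only on
$h$. Running times are measured in real arithmetic. Sampling from standard
distributions, square roots of numbers, and elementary functions at arguments
of polynomial size are treated as exact. Recall that planar graphs have no
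$K_5$ minor.

\begin{theorem}\label{th:root}
Let $\hS$ be a positive semidefinite matrix with graph $G$. In each case below,
a random square root $H$ of $\hS$ can be sampled in polynomial time so that the
stated bound holds for every $\beta\in\R^p$.
\begin{itemize}
\item[(a)] If $G$ has no $K_h$ minor, then
$\E\|H\beta\|_0\le C_h\|\beta\|_0\log^3p$.
\item[(b)] If $G$ is planar, then $\E\|H\beta\|_0\le C\,k(\beta)\log^5p$.
\end{itemize}
\end{theorem}

\begin{assumption}\label{as:side}
The side information satisfies $\frac12\hS\preceq\Sigma\preceq2\hS$.
\end{assumption}

\begin{remark}
This asks for relative accuracy, whereas Li et al.\ ask for additive accuracy.
It holds if $\hS=\Sigma$, as in their examples. If only the graph of $\Sigma$
is known, $Cp$ unlabeled samples suffice. With high probability their sample
covariance $S$ lies between $\frac45\Sigma$ and $\frac65\Sigma$. Any matrix
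supported on the graph and lying between $\frac56S$ and $\frac54S$ then
qualifies, and finding one is a feasible semidefinite program.
\end{remark}

\begin{theorem}\label{th:rate}
Suppose Assumption~\ref{as:side} holds. Let $s\geq1$ and
$\lambda=C\sigma\sqrt{\log p/n}$, and use in \eqref{eq:est} the square roots
from the corresponding part of Theorem~\ref{th:root}. Each of the following
holds with probability at least $1-1/p$.
\begin{itemize}
\item[(a)] If $G$ has no $K_h$ minor, $\|\bs\|_0\le s$ and
$n\ge C_hs\log^4p$, then
\[\|\hat\beta-\bs\|_\Sigma^2\le C_h\frac{\sigma^2s\log^4p}{n}.\]
\item[(b)] If $G$ is planar, $k(\bs)\le s$ and $n\ge Cs\log^6p$, then
\[\|\hat\beta-\bs\|_\Sigma^2\le C\frac{\sigma^2s\log^6p}{n}.\]
\end{itemize}
\end{theorem}

\begin{remark}
The estimator does not use $s$. Both bounds are minimax optimal over these
classes up to logarithms. Indeed, on a well-conditioned chain or lattice,
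$s$-sparse vectors have $k(\beta)\le5s$ and minimax risk of order
$\sigma^2s\log(p/s)/n$ (Raskutti, Wainwright and Yu, 2011).
\end{remark}

We now turn to the lower bound.

\begin{definition}[Overhead]
An estimator has \emph{overhead $\rho(p)$ in degree three} if the following
holds for every positive definite $\Sigma$ with unit diagonal whose graph has
maximum degree at most three. Whenever $\|\bs\|_0\le s$ and
$\rho(p)s\le n<p$, the estimator, given $(X,y,\Sigma,\sigma,s)$, returns with
probability at least $2/3$ a vector $\hat\beta$ with
$\|\hat\beta-\bs\|_\Sigma^2\le\rho(p)\sigma^2s/n$. This vector need not be
sparse.
\end{definition}

\begin{definition}[Continuous learning with errors, Bruna et al., 2021]
Let $w$ be a uniformly random unit vector in $\R^d$. An algorithm may draw
independent pairs $(a,\phi)$ with $a\sim\cN(0,I_d)$. In the planted case,
\[
\phi=6\sqrt d\,\langle a,w\rangle+g/d \pmod{2\pi},\qquad g\sim\cN(0,1).
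\]
In the null case, $\phi$ is uniform and independent of $a$. The
\emph{advantage} of the algorithm is the difference between its acceptance
probabilities in the two cases.
\end{definition}

\begin{assumption}\label{as:clwe}
For every $\alpha<1$, no algorithm with running time $2^{d^\alpha}$ has
advantage at least $2^{-d^\alpha}$ for all large $d$. The \emph{exponential
form} of the assumption is that, for some $\varepsilon_0>0$, the same holds
with $\varepsilon_0d$ in place of $d^\alpha$.
\end{assumption}

\begin{remark}
For these parameters, Bruna et al.\ (2021) give a quantum reduction to this
problem from worst-case lattice problems with polynomial approximation factors.
The assumption is used only in the next theorem.
\end{remark}

\begin{theorem}\label{th:hard}
Under Assumption~\ref{as:clwe}, for every $\varepsilon\in(0,1)$, no
polynomial-time estimator has overhead $O(\exp\{(\log p)^{1-\varepsilon}\})$ in
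degree three. Under the exponential form, for every polynomial-time estimator
there is $c>0$ such that it does not have overhead $O(p^c)$.
\end{theorem}

\subsection{Discussion of main results}

\paragraph{Role of randomization.} In nested dissection of a lattice, a vertex
on a separator of size $\ell$ contributes about $\ell$ nonzero entries. After a
random shift, a given vertex lies on such a separator with probability about
$1/\ell$, so each scale costs a constant on average. In a general minor-free
graph some vertices cannot be avoided. We let each vertex pay only for those
vertices that were more likely to be chosen than itself.

\paragraph{Role of alignment.} On a planar graph each misaligned edge costs
$\sigma^2\mathrm{polylog}(p)/n$, however large the jump across it. This fails
in degree three. The designs in Theorem~\ref{th:hard} have
$k(\bs)\le4\|\bs\|_0$, unit diagonal, $\lambda_{\max}(\Sigma)\le4$ and
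$\hS=\Sigma$. They therefore satisfy all three assumptions of Li et al. Under
Assumption~\ref{as:clwe}, no efficient modification of GTV attains the
near-optimal rate from those assumptions alone.

\paragraph{Role of the degree.} The reduction produces a signal that is
expensive to denoise, although its squared norm is computed by a circuit in
which few wires are nonzero. Every such circuit can be written as a covariance
matrix of degree three.

\subsection{Specific covariance graph structures}

Here $\hS=\Sigma$ and neighboring features have arbitrary positive covariances.

\subsubsection{Chain covariance graph}
Suppose $\bs$ is constant on each of $O(1)$ intervals.
Theorem~\ref{th:rate}(b) gives error $O(\sigma^2\log^6p/n)$, independently of
$\|\bs\|_0$. The rate of Li et al., for a common correlation below $1/2$, is
$\sigma^2\sqrt{\|\bs\|_0}\log p/n$.

\subsubsection{Lattice covariance graph}
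Suppose $\bs$ is constant on a square and zero elsewhere.
Theorem~\ref{th:rate}(b) gives error
$O(\sigma^2\sqrt{\|\bs\|_0}\log^6p/n)$. Up to logarithms, this is the rate Li
et al.\ obtain for a common correlation below $1/4$, where $\Sigma$ is well
conditioned and prediction error is comparable to squared error. For prediction
it now holds however ill-conditioned $\Sigma$ is.

\section{Conclusion}\label{sec:conc}

Given side information, a planar covariance graph removes the need for
eigenvalue conditions, for both sparse and aligned coefficients. Under
Assumption~\ref{as:clwe}, a graph of degree three does not. We have not
optimized the logarithms, and the exponent $c$ in Theorem~\ref{th:hard} is very
small. It remains open whether the three-dimensional lattice permits the
near-optimal rate, whether Theorem~\ref{th:root}(b) extends to all minor-free
graphs, and whether knowing the graph alone is enough.

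\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
\item Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. \emph{STOC}.
\item Alon, N., Seymour, P. and Thomas, R. (1990). A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.} 3.
\item Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.
\item Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. \emph{STOC}.
\item Chandrasekaran, G., Meka, R. and Stavropoulos, K. (2025). Sparse linear regression is easy on random supports. arXiv:2511.06211.
\item Djidjev, H. (2000). Partitioning planar graphs with vertex costs: algorithms and applications. \emph{Algorithmica} 28.
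\item George, A. (1973). Nested dissection of a regular finite element mesh. \emph{SIAM J. Numer. Anal.} 10.
\item Gupte, A., Vafa, N. and Vaikuntanathan, V. (2024). Sparse linear regression and lattice problems. arXiv:2402.14645.
\item Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. \emph{JMLR} 15.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents. arXiv:2402.15409.
\item Li, Y., Mark, B., Raskutti, G., Willett, R., Song, H. and Neiman, D. (2020). Graph-based regularization for regression problems with alignment and highly-correlated designs. \emph{SIAM J. Math. Data Sci.} 2. arXiv:1803.07658.
\item Lipton, R., Rose, D. and Tarjan, R. (1979). Generalized nested dissection. \emph{SIAM J. Numer. Anal.} 16.
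\item Lipton, R. and Tarjan, R. (1979). A separator theorem for planar graphs. \emph{SIAM J. Appl. Math.} 36.
\item Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv preprint.
\item Padilla, O., Sharpnack, J., Scott, J. and Tibshirani, R. (2018). The DFS fused lasso. \emph{JMLR} 18.
\item Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{JMLR} 11.
\item Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.
\item Sch\"onhage, A. (1981). Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10.
\item Tran, H., Wei, S. and Donnat, C. (2022). The generalized elastic net for least squares regression with network-aligned signal and correlated design. arXiv preprint.
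\item Xu, S., Fan, Z. and Negahban, S. (2020). Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. arXiv:2006.01662.
\item Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. arXiv:1402.1918.
\end{list}}

\appendix

\section{Proof of Theorem~\ref{th:root}}

For $R\subset[p]$, let $N(R)$ be the set of vertices outside $R$ with a
neighbor in $R$. A \emph{dissection} is a rooted tree whose nodes are nonempty
vertex sets. The root is $[p]$, each node $R$ is the disjoint union of a set
$S_R$ and its children, and no edge joins two different children. The
\emph{bag} of $R$ is $B_R=S_R\cup N(R)$.

Call a connected plane graph \emph{triangulated} if its faces have length at
most three; loops and parallel edges are allowed. An edge is \emph{local} to
$R$ if it lies on a face that has a vertex in $R$. Put $J=1+\log_{3/2}p$.

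\begin{lemma}\label{le:dis}
For a graph on $[p]$ with no $K_h$ minor, one can sample in polynomial time a
dissection with at most $J$ levels, and labels $r_v>0$, such that
\[
\E r_v\le C_hJ^2\ \text{ for all }v,\qquad
\#\{v\in B_R:r_v\le t\}\le t\ \text{ for all }R\text{ and }t\ge0 .
\]
In addition, one may require either of the following.
\begin{itemize}
\item[(a)] Every node has at most two children.
\item[(b)] If the graph is triangulated: every node $R$ is connected, and the
graph on $B_R$ formed by the edges local to $R$ has at most $5J$ components.
\end{itemize}
\end{lemma}

Choose vectors $x_1,\dots,x_p$ with Gram matrix $\hS$, and let $\cH$ be their
span. Write $x(\beta)=\sum_j\beta_jx_j$ and
$\cV_R=\mathrm{span}\{x_j:j\in R\}$. The spaces $\cV_{R'}$ of the children of a
node are mutually orthogonal. An orthonormal basis of $\cH$ defines a square
root $H$, where $H\beta$ lists the coordinates of $x(\beta)$. We construct such
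a basis by polynomially many Gram--Schmidt steps.

\subsection{Sparse vectors}

Every subgraph of $G$ has a vertex of degree at most a constant
$\Delta=\Delta(h)$, by Mader's theorem. Removing such vertices in turn orients
$G$ with out-degrees at most $\Delta$. Apply Lemma~\ref{le:dis}(a). Let $R^-$
consist of $R$ and all vertices with an out-neighbor in $R$, and set
\[
\cU_R=\{u\in\cV_R:\ u\perp x_a\text{ for all }a\notin R^-\},\qquad
\cH_R=\cU_R\ominus(\cU_{R_1}\oplus\cU_{R_2}).
\]
Here $R_1,R_2$ are the children of $R$, taken to be empty if absent. The spaces
$\cU_{R_i}$ are orthogonal subspaces of $\cU_R$, and $\cU_{[p]}=\cH$. Hence
$\cH$ is the orthogonal sum of the $\cH_R$. Let $Q_R$ project onto $\cH_R$.
Then $Q_Rx_j=0$ unless $j\in R^-$, which happens for at most $(\Delta+1)J$
nodes.

Let $\bar r_j$ be the largest label among $j$ and its out-neighbors. We claim
that
\begin{equation}\label{eq:flag}
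\dim\mathrm{span}\{Q_Rx_j:\bar r_j\le t\}\le3t .
\end{equation}
Take $\beta$ supported on $\{j\in R^-:\bar r_j\le t\}$. For each $a\in B_R$
with $r_a\le t$, impose the three linear conditions
\[
\beta_a=0,\qquad \langle x_a,x(\beta_{R_1})\rangle=0,\qquad
\langle x_a,x(\beta_{R_2})\rangle=0 .
\]
There are at most $3t$ conditions. Since $R^-\subset R_1\cup R_2\cup B_R$, they
give $\beta=\beta_{R_1}+\beta_{R_2}$. Let $a\notin R_i^-$. If $a$ has no
neighbor in the support of $\beta_{R_i}$, then $x_a\perp x(\beta_{R_i})$. If it
has such a neighbor $j$, the edge is oriented from $j$ to $a$. Then $a\in B_R$
and $r_a\le t$, so orthogonality was imposed. Thus
$x(\beta_{R_i})\in\cU_{R_i}$ and $Q_Rx(\beta)=0$, which proves \eqref{eq:flag}.

In each $\cH_R$, orthonormalize the vectors $Q_Rx_j$ in order of increasing
$\bar r_j$. By \eqref{eq:flag}, $Q_Rx_j$ has at most $3\bar r_j$ nonzero
coordinates. The expected number of nonzero entries in column $j$ of $H$ is
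therefore at most $3(\Delta+1)J\,\E\bar r_j\le C_hJ^3$. Summing over the
support of $\beta$ proves (a).

\subsection{Aligned vectors}

Assume $\beta\ne0$, so that $k(\beta)\ge1$. The construction does not depend on
$\beta$.

\paragraph{Triangulation.} Join one vertex from each component of $G$ by a path
of positive edges, and embed the result in the plane. Now $\beta$ violates at
most $2k(\beta)$ edges. In each face of length at least four, with boundary
walk $w_0,w_1,\dots$, add the chords $w_0w_2,w_2w_4,\dots$, and repeat in the
remaining face. Each round halves its length, rounding up. Give a chord the
product of the signs of the two sides it replaces. It is violated only if one
of them is, so the number of violated sides of the remaining face does not
increase. After $O(\log p)$ rounds we have a triangulated supergraph in which
$\beta$ violates at most $k'=Ck(\beta)\log p$ edges. Apply
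Lemma~\ref{le:dis}(b) to this graph.

\paragraph{A basis at each node.} This time let
$\cH_R=\cV_R\ominus\bigoplus_{R'}\cV_{R'}$, the sum being over the children.
Again $\cH$ is the orthogonal sum of the $\cH_R$. The projection $Q_R$
satisfies $Q_Rx_j=0$ for $j\notin B_R$.

Fix $v_R\in R$ and a spanning tree of $R\cup N(R)$ made of edges incident to
$R$. Let $\chi_R$ be the sign vector on $R\cup N(R)$ that equals $1$ at $v_R$
and violates no edge of this tree. Put $z_R=Q_Rx(\chi_R)$. If $\beta$ violates
no edge local to $R$, then $\beta=\beta_{v_R}\chi_R$ on $R\cup N(R)$, so
\begin{equation}\label{eq:quiet}
Q_Rx(\beta)=\beta_{v_R}z_R .
\end{equation}

Next fix a spanning forest of $B_R$ made of local edges, with at most $5J$
trees. Let $Y_t$ be the space of vectors supported on $B_R$ that violate no
forest edge having an endpoint of label greater than $t$. At most $t$ forest
edges are exempt, so $\dim Y_t\le5J+t$. Choose an orthonormal basis of $\cH_R$
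adapted to the increasing spaces $\mathrm{span}(z_R)+Q_Rx(Y_t)$, $t\ge0$.

If $\beta$ violates an edge local to $R$, let $t$ be the largest label of an
endpoint of such an edge. Then $\beta_{B_R}\in Y_t$, so
$Q_Rx(\beta)-\beta_{v_R}z_R$ has at most $1+5J+t$ nonzero coordinates. An edge
is local to at most $6J$ nodes. With \eqref{eq:quiet} this gives, in the chosen
coordinates,
\begin{equation}\label{eq:split}
x(\beta)=\sum_R\beta_{v_R}z_R+\xi,\qquad
\E\|\xi\|_0\le6J\!\!\sum_{uv\text{ violated}}\!\!\E(1+5J+r_u+r_v)\le Ck'J^3 .
\end{equation}

\paragraph{A final rotation.} Fix a spanning tree of the whole graph and a sign
vector $\pi$ that violates none of its edges. In depth-first order the sequence
$\pi_v\beta_v$ has at most $2k'$ jumps, because the traversal crosses each tree
edge twice (cf.\ Padilla et al., 2018). Arrange the blocks of coordinates
$\cH_R$ according to the position of $v_R$ in this order, and put
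$z=\sum_R\pi_{v_R}z_R$. The sum in \eqref{eq:split} is the entrywise product of
$z$ and a step function with at most $2k'$ jumps.

We now apply an unbalanced Haar transform. Halve the list of coordinates
recursively. For each resulting interval $I$, let $W_I$ be the space of vectors
supported on $I$ and orthogonal to $z$. Subtracting the spaces of its two
halves, if any, leaves a space of dimension at most one. These remainders and
$\mathrm{span}(z)$ decompose $\cH$ orthogonally, and give the final basis. The
coefficient of $x(\beta)$ at $I$ vanishes unless $I$ contains a jump or a
nonzero entry of $\xi$. Hence
$\|H\beta\|_0\le1+C(2k'+\|\xi\|_0)\log p$, and \eqref{eq:split} proves (b).
\qed

\section{Proof of Theorem~\ref{th:rate}}

We use the standard LASSO bound (Bickel, Ritov and Tsybakov, 2009; Raskutti,
Wainwright and Yu, 2010). Suppose the design has at most $p$ columns and
independent centered Gaussian rows with covariance between $\frac12I$ and $2I$.
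If the true vector has at most $s'\geq1$ nonzero entries and
$n\ge Cs'\log p$, then the LASSO with $\lambda=C\sigma\sqrt{\log p/n}$ has
squared error at most $C\sigma^2s'\log p/n$, with probability at least
$1-p^{-10}$.

By Assumption~\ref{as:side}, $\Sigma$ and $\hS$ have the same range. So
$X=Z_iH_i$ with $Z_i=XH_i^\dagger$, and the rows of $Z_i$ have covariance
between $\frac12I$ and $2I$. In the variable $H_i\beta$, problem \eqref{eq:est}
is the LASSO with design $Z_i$.

Let $s'$ be ten times the bound in Theorem~\ref{th:root}, with $s$ in place of
$\|\beta\|_0$ or $k(\beta)$. By Markov's inequality, $\|H_i\bs\|_0\le s'$ with
probability at least $0.9$. By Hoeffding's inequality, this holds for more than
half of the indices, except with probability $e^{-0.32M}\le p^{-3}$. So, except
with probability $p^{-3}+Mp^{-10}\le1/p$, more than half of the candidates lie
within $\hS$-distance $r=(C\sigma^2s'\log p/n)^{1/2}$ of $\bs$. The selected
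ball then has radius at most $2r$ and contains one of them. Therefore
$\|\hat\beta-\bs\|_\Sigma^2\le2(3r)^2$. \qed

\section{Proof of Theorem~\ref{th:hard}}

We need three lemmas. The first turns an angle into a Gaussian observation.

\begin{lemma}\label{le:kernel}
Let $d$ be large and $\kappa=d^{-2}$. There is an efficient randomized map from
an angle $\phi$ to a real number $b$ with the following properties.
\begin{itemize}
\item[(i)] For every $x\in\R$, if $\phi=x+g/d$ with $g\sim\cN(0,1)$, then the
law of $b$ is within total variation $e^{-d}$ of $\cN(\kappa\cos x,1)$.
\item[(ii)] If $\phi$ is uniform, then $|\E[\cos\phi\mid b]|\le C/d$.
\end{itemize}
\end{lemma}

A \emph{linear circuit} is a directed acyclic graph in which input nodes hold
the coordinates of a vector $\theta$, and each other node holds a fixed linear
combination of its in-neighbors. Its size is the number of nodes and wires. Its
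\emph{activity} at $\theta$ is the number of nonzero inputs plus the number of
wires that leave a node with nonzero value.

\begin{lemma}\label{le:embed}
Suppose a linear circuit of size $S$ has some disjoint pairs of sinks marked,
and that the sum $\mathcal Q(\theta)$ of the products of the paired values is a
positive definite form. One can construct in polynomial time a matrix $A$ and a
positive definite $p\times p$ matrix $\Sigma$, with unit diagonal, maximum
degree at most three and $\dim\theta\le p\le CS$, such that for all $\theta$,
\[
\|A\theta\|_\Sigma^2=\mathcal Q(\theta),\qquad
\|A\theta\|_0\le C\log S\cdot(\text{activity at }\theta).
\]
\end{lemma}

The third lemma is the construction of Alman and Vassilevska Williams (2026).
We include a proof because we need it as a linear circuit, uniformly in its
parameters.

\begin{lemma}\label{le:avw}
For integers $1\le t\le m$ there are index sets $\mathcal I,\mathcal J$ and a
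set $\cO\subset\mathcal I\times\mathcal J$ of $N\le10^{100m}$ pairs with the
following properties. Every $j\in\mathcal J$ occurs in the same number of
pairs, which is at least $32^m$. For any vectors $f_i\in\R^{4^m}$, the linear
map
\[
F:(z_j)_{j\in\mathcal J}\longmapsto(\langle f_i,z_j\rangle)_{(i,j)\in\cO}
\]
factors as $F=PW$, where $W$ has a linear circuit of size at most $Cm2^{-t}N$
and each row of $P$ has at most $(9em/t)^t$ nonzero entries. The construction
takes time polynomial in $N$.
\end{lemma}

\subsection{Parameters}

Let $\delta_0$ be a small absolute constant, let $d\to\infty$, and let
$d^{-1/3000}\le\delta\le\delta_0$. Set
\[
q=\lceil\delta d\rceil,\qquad m=\lceil q\log_2(1/\delta)\rceil,\qquad
t=\lceil\delta^{1500}d\rceil,\qquad \eta=2\exp(-\delta^{1404}d/72).
\]
Then $\sqrt d\le t\le m\le d/1000$. With $N$ from Lemma~\ref{le:avw},
\begin{equation}\label{eq:par}
\binom{d+q}{q}\le\Bigl(\frac{2e}{\delta}\Bigr)^q\le4^m,\qquad
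N\le2^{350m}\le\delta^{-700q},\qquad
\eta\,(9em/t)^t\le2^{-t}.
\end{equation}
The last inequality holds because
$t\log(18em/t)\le C\delta^{1500}\log(1/\delta)d$.

Consider the following testing problem. We observe independent points
$a_i\sim\cN(0,I_d)$, $i\in\mathcal I$, and angles $\phi_{ij}$,
$(i,j)\in\cO$. In the null case the angles are independent and uniform. In the
planted case there are independent uniform unit vectors $w_j$, and
\[
\phi_{ij}=x_{ij}+g_{ij}/d\pmod{2\pi},\qquad
x_{ij}=6\sqrt d\,\langle a_i,w_j\rangle ,
\]
with independent standard normal $g_{ij}$. We solve this problem using any
estimator whose overhead, at the dimension $p$ constructed below, satisfies
\begin{equation}\label{eq:rho}
\rho(p)\le2^{t/2}.
\end{equation}

\subsection{The covariance matrix and the sparse vector}

Let $\mathcal T$ be the Taylor polynomial of the cosine of degree less than
$q$. Let $z_j$ list the monomials of degree less than $q$ in $w_j$, and let
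$f_i$ list the coefficients of the polynomial
$w\mapsto\kappa\mathcal T(6\sqrt d\langle a_i,w\rangle)$. Pad both with zeros
to length $4^m$. Then $(Fz)_{ij}=\kappa\mathcal T(x_{ij})$. The map $F$ depends
only on the observed points, and $\|z\|_2\le\sqrt N$.

Call $(i,j)$ \emph{exceptional} if $|x_{ij}|>\delta^{702}d$. Since
$x_{ij}\sim\cN(0,36d)$, this has probability at most $\eta$. By Markov's
inequality there are at most $d\eta N$ exceptional pairs, except with
probability $1/d$. For the other pairs,
\[
|\cos x_{ij}-\mathcal T(x_{ij})|\le(e|x_{ij}|/q)^q\le\delta^{700q}\le1/N .
\]
Put $u=(\kappa\cos x_{ij})_{(i,j)\in\cO}$. Let $v$ equal $u-Fz$ on the
exceptional pairs and zero elsewhere, and let $\theta=(z,v)$. The injective
linear map $T(z,v)=(Fz+v,\ z/N)$ satisfies
\begin{equation}\label{eq:close}
\|T\theta-(u,0)\|_2\le2N^{-1/2}.
\end{equation}

By Lemma~\ref{le:avw}, for all $(z,v)$,
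\[
\|T(z,v)\|_2^2=\langle v,v\rangle+\langle2Wz,P^\top v\rangle
+\langle z,(F^\top F+N^{-2}I)z\rangle .
\]
Build a circuit whose sinks hold the coordinates of the six vectors on the
right, paired as shown. The matrix $F^\top F$ is block diagonal with at most
$16^m|\mathcal J|\le2^{-t}N$ nonzero entries. So the part of the circuit that
depends on $z$ has size $O(d2^{-t}N)$. Each input $v_{ij}$ sends
$O((9em/t)^t)$ wires directly to sinks. The total size is $O(N^2)$. By
\eqref{eq:par}, the activity at $\theta$ is $O(d2^{-t}N)$ when there are at
most $d\eta N$ exceptional pairs.

Lemma~\ref{le:embed} now gives $\Sigma$ and $A$, depending only on the points,
with
\[
A^\top\Sigma A=T^\top T,\qquad N\le p\le CN^2\le2^d .
\]
In the planted case, with probability $1-o(1)$, the vector $\bs=A\theta$
satisfies
\[
\|\bs\|_0\le s:=\lceil d^32^{-t}N\rceil .
\]

\subsection{Simulating the regression}

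Apply Lemma~\ref{le:kernel} independently to each angle, and append $\dim z$
standard normal coordinates. Call the result $b$. In the planted case,
condition on the points and on the $w_j$. By \eqref{eq:close} and
$Ne^{-d}=o(1)$, the law of $b$ is within total variation $o(1)$ of
$\cN(T\theta,I)$.

Write $\Sigma=H^\top H$ with $H$ square, and put $U=HAT^\dagger$. Since
$A^\top\Sigma A=T^\top T$, the matrix $UU^\top$ is an orthogonal projection,
$UT=HA$, and $U^\top HA=T$. With $g\sim\cN(0,I_p)$, set
\[
\zeta=Ub+(I-UU^\top)g .
\]
If $b\sim\cN(T\theta,I)$, then $\zeta\sim\cN(H\bs,I_p)$.

Let $n=\lceil p2^{-t/4}\rceil$ and $\sigma^2=9p$. By \eqref{eq:rho},
$\rho(p)s\le n<p$. Draw a standard Gaussian matrix $Z\in\R^{n\times p}$. With
probability $1-o(1)$ we have $ZZ^\top\preceq\sigma^2I$; otherwise reject. Put
\[
X=ZH,\qquad y=Z\zeta+\epsilon',\qquad
\epsilon'\sim\cN(0,\sigma^2I-ZZ^\top).
\]
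Up to total variation $o(1)$, the pair $(X,y)$ follows model \eqref{eq:model}.
Run the estimator, and let $\hat u$ be the first $N$ coordinates of
$U^\top H\hat\beta$. In the planted case, with probability at least
$2/3-o(1)$,
\begin{equation}\label{eq:good}
\|\hat u-u\|_2^2\le2\|\hat\beta-\bs\|_\Sigma^2+8/N
\le Cd^32^{-t/4}N=o(\kappa^2N).
\end{equation}

\subsection{The test}

Let $\hat c_{ij}$ be $\hat u_{ij}/\kappa$ truncated to $[-1,1]$. Accept if
\[
\frac1N\sum_{(i,j)\in\cO}\hat c_{ij}\cos\phi_{ij}\ge\frac14 .
\]
In the planted case, \eqref{eq:good} and
$\E|\cos\phi_{ij}-\cos x_{ij}|\le1/d$ show that the statistic is
$N^{-1}\sum\cos^2x_{ij}+o(1)$ with probability at least $2/3-o(1)$. For each
$j$, the terms $\cos^2x_{ij}$ are independent, have mean at least $1/2$, and
number at least $32^m$. Their average is therefore within $o(1)$ of its mean in
$L^1$, and so is the overall average. The test accepts with probability at
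least $2/3-o(1)$.

In the null case, condition on the points, on $b$, and on the randomness used
after $b$ was formed. The $\hat c_{ij}$ are then fixed. The variables
$\cos\phi_{ij}$ are independent, with means $O(1/d)$ by
Lemma~\ref{le:kernel}(ii). By Hoeffding's inequality, the test accepts with
probability $o(1)$.

To pass to a single secret, order $\mathcal J$ and choose $j$ uniformly. Use
the given samples for the pairs $(a_i,\phi_{ij})$ with this $j$, and generate
the remaining points. Generate planted angles for the indices before $j$ and
uniform angles for those after $j$. The acceptance probabilities telescope, so
the advantage is at least $1/(2|\mathcal J|)\ge1/(2N)$. The running time and
the inverse advantage are both
\begin{equation}\label{eq:time}
N^{O(1)}=\exp\{O(\delta\log(1/\delta)d)\},
\end{equation}
with a constant that depends only on the estimator.

If $\rho(p)=O(\exp\{(\log p)^{1-\varepsilon}\})$, take
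$\delta=d^{-\varepsilon/3000}$. Then $t\ge d^{1-\varepsilon/2}$ and
$\log p\le d$, so \eqref{eq:rho} holds and \eqref{eq:time} contradicts
Assumption~\ref{as:clwe}. For the exponential form, fix $\delta$ so small that
\eqref{eq:time} is at most $2^{\varepsilon_0d}$, and let $c=\delta^{1500}/4$.
Overhead $O(p^c)$ implies \eqref{eq:rho}, which again is a contradiction. \qed

\section{Proof of Lemma~\ref{le:dis}}

Fix a nonempty set $R$. Call a vertex set \emph{heavy} if it contains more than
$2|R|/3$ vertices of $R$. Any two heavy sets meet. A \emph{separator} is a set
that meets every connected heavy set of the whole graph.

We use one fact about triangulated graphs.
\begin{itemize}
\item[$(*)$] If $K$ and its complement are nonempty and connected, then the
endpoints in $K$ of the edges leaving $K$ span a connected graph, using only
edges that share a face with an edge leaving $K$.
\end{itemize}
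Indeed, the edges leaving $K$ form a minimal cut, hence a cycle of the dual
graph. Consecutive edges of this cycle lie on a common face of length at most
three. Their endpoints in $K$ are equal or are joined by an edge of that face.

\subsection{Separators with costs}

Let $c_v>0$ be costs, $c(Z)=\sum_{v\in Z}c_v$, and $\ell=\|c\|_2$. We find in
polynomial time a separator of cost at most $2h^2\ell$ in a graph with no $K_h$
minor. In a triangulated graph we find one of cost at most $8\ell$ that is a
union of at most five connected sets.

In a connected graph with a given source set, let $D(v)$ be the least cost of a
path from the source set to $v$, not counting $v$. Put $O_t=\{v:D(v)>t\}$. A
vertex $v$ can lie in $N(O_t)$ only if $D(v)\le t<D(v)+c_v$. Hence
$\int c(N(O_t))\,dt\le\ell^2$. Every interval of length $\ell$ therefore
contains a \emph{cheap} value $t$, meaning that $c(N(O_t))\le\ell$.

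\paragraph{Triangulated graphs.} Take a single source and a shortest path tree.
By Lipton and Tarjan (1979, proof of Lemma 2), any rooted spanning tree of a
planar graph has two root paths $P_1,P_2$ whose union is a separator. Let $t^*$
be the least $t$ for which $O_t$ has no heavy component. Choose cheap values
$t_1\in[t^*-\ell,t^*)$ and $t_2\in[t^*,t^*+\ell]$.

Let $K_0$ be the heavy component of $O_{t_1}$. For $i=1,2$, let $K_i$ be the
component of $O_{t_2}$ that contains the terminal segment $P_i\cap O_{t_2}$, or
the empty set if that segment is empty. Let $P_i'$ be the part of $P_i$ where
$t_1<D\le t_2$; it costs at most $3\ell$. Then
\[
Z=N(K_0)\cup N(K_1)\cup N(K_2)\cup P_1'\cup P_2'
\]
costs at most $8\ell$. The complement of a component of $O_t$ is connected or
empty. By $(*)$ applied to this complement, each nonempty $N(K_i)$ is
connected.

Suppose a connected heavy set avoids $Z$. It meets $K_0$, so it lies in $K_0$.
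It meets some $P_i$, necessarily inside $K_i$, so it lies in $K_i$. But $K_i$
is not heavy. Hence $Z$ is a separator.

\paragraph{Minor-free graphs.} If no component is heavy, return the empty set.
Otherwise start with the heavy component $K$ and an empty list. We maintain a
connected heavy set $K$ and a list $F_1,\dots,F_q$ of disjoint connected sets
outside $K$. They cover $N(K)$, each is adjacent to $K$, and all but possibly
the last are pairwise adjacent. Repeat whichever step applies.
\begin{enumerate}
\item If all the $F_i$ are pairwise adjacent, then together with $K$ they form
a complete minor, so $q\le h-2$. Move one vertex of $K$ into a new last set.
\item Otherwise $F_q$ is not adjacent to some $F_i$. Define $D$ inside $K$,
with source set $N(F_q)\cap K$. If a neighbor $v$ of $F_i$ has $D(v)\le\ell$,
move a shortest path to $v$ into $F_q$. It costs at most $2\ell$.
\item Failing that, choose a cheap $t\in[0,\ell]$ and let $Y=N(O_t)\cap K$. If
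$K\setminus Y$ has no heavy component, return $N(K)\cup Y$. Otherwise its heavy
component $K'$ lies in $O_t$ or avoids $O_t$. So some $F\in\{F_q,F_i\}$ is not
adjacent to $K'$. Move into $F$ all components of $K\setminus K'$ that are
adjacent to $F$. What remains of $K$ is connected and heavy, and its neighbors
in the enlarged $F$ all lie in $Y$.
\end{enumerate}
After a move, replace $K$ by the heavy component of what remains, and discard
the sets not adjacent to it. If there is no heavy component, which can happen
only after step 1 or 2, return the old $N(K)$ and the moved vertices.

Every move shrinks $K$, and the returned set is a separator. A set $F_i$
receives at most $h-2$ paths, since each makes it adjacent to another earlier
set. The cost of $F_i\cap N(K)$ is at most $\ell$ when $F_i$ is created, and
again after it is enlarged in step 3. So this cost never exceeds $2h\ell$.
There are at most $h-1$ sets, and the separator costs at most $2h^2\ell$.

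\subsection{Random separators}

Write either bound as $c(Z)\le a\|c\|_2$. Start from $c^0=(1,\dots,1)$. For
$i=1,\dots,p$, let $Z_i$ be the separator for the costs $c^{i-1}$, and let
$c^i=c^{i-1}+\mathbf 1_{Z_i}$. Then
\[
\|c^i\|_2^2\le(\|c^{i-1}\|_2+a)^2+p,\qquad\text{so by induction}\qquad
\|c^i\|_2\le ai+\sqrt{p(i+1)} .
\]
Thus $\omega^R=c^p/p$ has norm at most $a+2$. Since
$p^{-1}\sum_i\mathbf 1_{Z_i}\le\omega^R$, the average of $\omega^R(Z_i)$ is at
most $(a+2)^2$. At least half of the indices satisfy
$\omega^R(Z_i)\le\Lambda:=2(a+2)^2$. Choose one of them uniformly, and call its
separator $Z_R$. Then
\begin{equation}\label{eq:marg}
\omega^R(Z_R)\le\Lambda,\qquad \mathbb P(v\in Z_R)\le2\omega^R_v .
\end{equation}

\subsection{The dissection}

Starting from the root, set $S_R=Z_R\cap R$. The components of $R\setminus S_R$
have size at most $2|R|/3$. For (b), they are the children. For (a), divide
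them into two groups of size at most $2|R|/3$; this is done by adding
components to the first group, largest first, until it has $|R|/3$ vertices or
none remain. There are at most $J$ levels.

Each vertex $v$ lies in exactly one $S_R$. Label it
$r_v=\Lambda J/\omega^R_v$. Conditioning on the previous levels and using
\eqref{eq:marg}, each level contributes at most $2\Lambda J$ to $\E r_v$. So
$\E r_v\le2\Lambda J^2$. The bag $B_R$ is covered by the sets $S_{R'}$ of $R$
and its ancestors. Hence $\sum_{v\in B_R}1/r_v\le1$, and at most $t$ of its
labels are at most $t$.

It remains to count components in (b). The separators $Z_{R'}$ of the proper
ancestors avoid $R$, cover $N(R)$, and consist of at most $5(J-1)$ connected
sets. Every component of $[p]\setminus R$ meets $N(R)$, so it contains one of
these sets. Its complement is connected, so by $(*)$ its intersection with
$N(R)$ is connected by edges local to $R$. Now consider one of the five
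connected pieces of $Z_R$. If it lies in $R$, it is connected by local edges.
If not, each of its vertices in $R$ is joined to $N(R)$ by a path of local
edges inside $B_R$. So there are at most $5J$ components. \qed

\section{Proof of Lemma~\ref{le:kernel}}

Write $\cos^jx=\sum_{i=0}^j\alpha_{ji}\cos(ix)$, where the $\alpha_{ji}$ are
nonnegative and sum to one. For $j\le d$, define
$\psi_j(\phi)=\sum_i\alpha_{ji}e^{i^2/(2d^2)}\cos(i\phi)$. Then
$|\psi_j|\le2$ and $\E\psi_j(x+g/d)=\cos^jx$. Let $\varphi$ be the standard
normal density and $\mathrm{He}_j$ the Hermite polynomials, so that
$\varphi(b-\mu)=\varphi(b)\sum_j\mu^j\mathrm{He}_j(b)/j!$. Define
\[
f(b\mid\phi)=\varphi(b)\sum_{j=0}^d\frac{\kappa^j}{j!}\mathrm{He}_j(b)\psi_j(\phi).
\]
This integrates to one in $b$. We have
$\sum_{j\ge1}\kappa^j|\mathrm{He}_j(b)|/j!\le e^{\kappa|b|+\kappa^2/2}-1$.
Hence, uniformly in $\phi$,
\[
f(b\mid\phi)=\varphi(b)(1+O(1/d))\ \text{ for }|b|\le d,\qquad
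\int_{|b|>d}|f(b\mid\phi)|\,db\le e^{-d^2/4}.
\]
Draw $b$ by rejection sampling from the normalized restriction of $f$ to
$[-d,d]$. The first estimate and Bayes' rule give (ii).

For (i), the sampling density is within $Ce^{-d^2/4}$ of $f$ in $L^1$. The
function $\E f(b\mid x+g/d)$ is the expansion of $\varphi(b-\kappa\cos x)$
truncated at degree $d$. Since $\int|\mathrm{He}_j|\varphi\le\sqrt{j!}$, the
omitted terms have $L^1$ norm at most $\sum_{j>d}\kappa^j$. The total error is
below $e^{-d}$. \qed

\section{Proof of Lemma~\ref{le:embed}}

Replace the incoming wires of each node by a balanced binary tree of linear
combinations, and its outgoing wires by a binary tree of copies. The new
circuit has $O(S)$ gates. A gate is an input, a linear combination of at most
two values, or a copy of one value to two. So each gate has at most three
ports. Each port is attached to at most one wire or one marked pair, and not to
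both.

Use one coordinate of $\beta$ for each port, and let $A\theta$ list the values
at the ports. A wire leaving a nonzero node of the original circuit accounts
for $O(1)$ ports of a copy tree and $O(\log S)$ ports of a combination tree.
Apart from these and the nonzero inputs, all ports vanish. This gives the bound
on $\|A\theta\|_0$.

Let $\mathcal P(\beta)$ be the sum of the squares of the linear equations that
define the gates and that equate the two ends of each wire. Its kernel is the
range of $A$. Let $\mathcal M(\beta)$ be the sum of $\beta_a\beta_b$ over the
marked pairs of ports. Then $\mathcal M(A\theta)=\mathcal Q(\theta)$, so
$\mathcal M$ is positive definite on $\ker\mathcal P$.

Let $\Sigma$ be the matrix of $K\mathcal P+\mathcal M$. In blocks corresponding
to $\ker\mathcal P$ and its orthogonal complement, $\Sigma$ is positive
definite as soon as
\[
K\mathcal P_{22}\succ
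\mathcal M_{21}\mathcal M_{11}^{-1}\mathcal M_{12}-\mathcal M_{22}.
\]
It suffices that $K$ exceed $\mathrm{tr}(\mathcal P_{22}^{-1})$ times the
Frobenius norm of the right side. In the graph of $\Sigma$, a port is adjacent
to at most two ports of its own gate and one other port. Finally, rescale the
coordinates to make the diagonal equal to one, and rescale the rows of $A$
accordingly. \qed

\section{Proof of Lemma~\ref{le:avw}}

\paragraph{Sch\"onhage's identity.} Let $E=\R^3\oplus\R^{2\times2}$ and
$(x,u),(y,v)\in E$. Extend $u$ to a $3\times3$ matrix $\hat u$ with zero third
column and zero column sums. Extend $v$ to $\hat v$ with zero third row and
zero row sums. For the ten symbols $\tau\in[3]^2\cup\{0\}$, define linear forms
\[
a_{(i,j)}=x_i+\hat u_{ij},\quad b_{(i,j)}=y_j+\hat v_{ij},\quad
a_0=-\textstyle\sum_ix_i,\quad b_0=\sum_jy_j .
\]
Expanding gives $\sum_\tau a_\tau b_\tau=\langle u,v\rangle$.

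\paragraph{Its tensor power.} Let $L=20m$ and $B=100^L$. Both $\mathcal I$ and
$\mathcal J$ consist of the triples $(\alpha,Q,I)$ with $\alpha\in[B]$,
$Q\subset[L]$, $|Q|=m$ and $I\in[3]^{[L]\setminus Q}$. Two triples form a pair
of $\cO$ if they have the same $Q$. Put $n_j=\binom Lj9^{L-j}$. Then
$N=B^2n_m\le10^{5L}$, and each triple is in $B3^{L-m}\ge32^m$ pairs.

In $E^{\otimes L}$, take the matrix summand at the positions in $Q$ and the
basis vector $I_l$ of $\R^3$ at each other position $l$. This is a copy of
$\R^{4^m}$. Placing $f_{(\alpha,Q,I)}$ there for all $(Q,I)$, and zero
elsewhere, gives a tensor $\mathsf F_\alpha$. Form $\mathsf Z_{\alpha'}$ from
the $z_j$ in the same way. For a word $\tau$ of $L$ symbols, let $a_\tau$ and
$b_\tau$ be the tensor products of the forms above. Then
\begin{equation}\label{eq:tensor}
\langle f_{(\alpha,Q,I)},z_{(\alpha',Q,I')}\rangle
=\sum_{\tau:\ \tau_l=(I_l,I'_l)\text{ for }l\notin Q}
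a_\tau(\mathsf F_\alpha)\,b_\tau(\mathsf Z_{\alpha'}).
\end{equation}
To see this, note that summing at a position in $Q$ selects the matrix summand
of both tensors and takes the inner product there. Every nonzero entry has
exactly $m$ matrix positions. So all positions outside $Q$ lie in $\R^3$, where
the forms select $I$ and $I'$.

\paragraph{The circuit $W$.} First compute all the values
$b_\tau(\mathsf Z_{\alpha'})$. This takes at most
$B\cdot10^L7^L\le2^{-t}N$ wires.

A \emph{box} is a word of length $L$ in the ten symbols and $*$, in which every
$0$ precedes every $*$, and at most $m-t$ positions hold $0$ or $*$. For each
$(\alpha,\alpha')$, its value is the sum of
$a_\tau(\mathsf F_\alpha)b_\tau(\mathsf Z_{\alpha'})$ over all ways of
replacing its stars by symbols. A box with no star is a known multiple of a
value already computed. Any other box is the sum of the ten boxes obtained by
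replacing its first star. For $j\le m$ we have
$n_{j-1}/n_j=9j/(L-j+1)<1/2$. The number of boxes is therefore at most
\[
(m+1)\sum_{j\le m-t}n_j\le2(m+1)2^{-t}n_m .
\]
Let $W$ output all the $b_\tau(\mathsf Z_{\alpha'})$ and all box values. Its
size is at most $Cm2^{-t}N$.

\paragraph{The matrix $P$.} In \eqref{eq:tensor}, keep as single terms the
words with fewer than $t$ nonzero symbols in $Q$. Group the other words by the
positions and values of their first $t$ nonzero symbols in $Q$. Each group is a
box, with stars at the later positions of $Q$. Thus \eqref{eq:tensor} is a
linear combination of at most $\sum_{j\le t}\binom mj9^j\le(9em/t)^t$ outputs
of $W$. \qed

\end{document}
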